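# Newton's Method with Complex Line Search for General Algebraic Riccati Equations and Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton's method with a line search in which the step size is complex and the residual is divided by a suitable weight. For an algebraic Riccati equation with arbitrary coefficients, the method drives the residual to zero from every starting guess at which the derivative is nonsingular. For almost all coefficients, the iterates converge quadratically to a solution, which may be complex and need not be stabilizing. For $n$ homogeneous polynomial equations in $n+1$ complex unknowns, a variant reduces the relative residual to $\varepsilon$ from every starting point in $O(\varepsilon^{-2})$ steps. The constant depends only on the ratio of the largest degree to the smallest. For quadratic systems of large dimension, this bound is optimal among deterministic methods that use function values and Jacobians.

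## 1 Introduction

We consider the algebraic Riccati equation

$$0=\mathcal R(X)=F+DX+XA-XGX. \tag{1}$$

Here $X,F\in\mathbb C^{p\times q}$, $A\in\mathbb C^{q\times q}$, $D\in\mathbb C^{p\times p}$ and $G\in\mathbb C^{q\times p}$ are arbitrary. The *symmetric case* is $D=A^T$, $F=F^T$, $G=G^T$. It contains the continuous-time equations of linear-quadratic and $H_\infty$ control. Other instances of (1) are monic quadratic matrix equations and the matrix square root [3].

We call the range of $\begin{bmatrix}I\\X\end{bmatrix}$ the *graph* of $X$. A matrix solves (1) if and only if its graph is invariant under

$$H=\begin{bmatrix}A&-G\\-F&-D\end{bmatrix}.$$

With $A_X=A-GX$ and $D_X=D-XG$, the derivative of $\mathcal R$ at $X$ is the Sylvester operator $\Omega_X(N)=D_XN+NA_X$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and ${}^*$ denotes conjugate transposition.

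**Algorithm 1 (Newton's method)**

1. Choose a starting guess $X_0$.
2. FOR $j=0,1,2,\ldots$
   - 2.1 Solve $\Omega_{X_j}(N_j)=-\mathcal R(X_j)$.
   - 2.2 $X_{j+1}\leftarrow X_j+N_j$.

   END FOR

The global convergence theory of Algorithm 1 rests on order structures. One is the Loewner order, for real symmetric equations with semidefinite $G$ and a stabilizing starting guess [13]. Another is the entrywise order, for equations associated with M-matrices [8].

Benner and Byers [1, 2] replaced Step 2.2 by $X_{j+1}=X_j+t_jN_j$, where $t_j\in[0,2]$ minimizes $\|\mathcal R(X_j+tN_j)\|$. Their convergence theorem concerns the semidefinite case. It assumes controllability, detectability, a stabilizing starting guess, and step sizes bounded away from zero. Guo and Laub [7] weakened controllability to stabilizability. Higham and Kim [9] applied the same line search to quadratic matrix equations.

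In [1, Remark 11] it is observed that the line search preserves the inertia of $A_X$, which suggests using it from non-stabilizing guesses as well. However, it can then run into a singular derivative. This is a familiar failure of Newton's method with line search [6, 18].

**Example 1** Consider the double integrator, for which

$$A=D^T=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad G=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad F=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

On the line $X(s)=\begin{bmatrix}-s&-1\\-1&s\end{bmatrix}$ we have $\mathcal R(X(s))=\operatorname{diag}(0,-2-s^2)$. The operator $\Omega_{X(s)}$ is nonsingular exactly when $s\ne0$, and then the Newton step points along this line. So from $X_0=X(1)$, no choice of real step sizes brings the residual norm below $2$. The exact line search takes $t_0=2/3$ and arrives at $X(0)$, where no Newton step exists.

Our goal is a line search that needs no order structure and no assumption on the derivative along the way. We let the step size be complex, and we minimize the residual norm divided by a weight. On the complex Newton line, the logarithm of the residual norm has vanishing Laplacian at the current point. If the logarithm of the weight has positive Laplacian, then some complex step decreases the quotient. The remaining task is to find a weight that keeps the iterates away from singular derivatives and from infinity. For (1), such a weight can be computed from one additional Sylvester equation. The results are as follows.

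* For every equation (1) and every $X_0$ with $\Omega_{X_0}$ nonsingular, the iteration does not break down and $\mathcal R(X_j)\to0$. If $H$ has distinct eigenvalues and its $q$-dimensional invariant subspaces are graphs, then $X_j$ converges quadratically to a solution. These conditions hold for almost all coefficients (Theorem 9). We have no control over which solution is found.
* For every square polynomial system whose Jacobian determinant is not identically zero, there is a weight with which the residual tends to zero from all starting points outside a hypersurface (Theorem 8).
* For $n$ homogeneous equations of equal degree in $n+1$ unknowns, a variant reaches relative residual $8/\sqrt j$ after $j$ steps, from every starting point. For quadratic systems the bound is $1/\sqrt{j+1}$. In large dimension, no deterministic method using values and Jacobians can guarantee this with a saving of more than one evaluation (Theorems 13 and 14).

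Several ingredients are classical. In one variable, descent by a complex step is Argand's proof of the fundamental theorem of algebra, and it underlies globally convergent root finders [16]. The use of positive curvature to exclude nonzero local minima of the norm of a holomorphic section goes back at least to Bott [4]. Our merit function resembles Karmarkar's potential [12].

For systems, the closest convergence results we know are those of Hirsch and Smale [10] and Shub and Smale [21]. They use short steps along the Newton path and obtain convergence from almost all starting points, under properness or genericity assumptions. For real systems without regularity assumptions, complexity bounds for Gauss–Newton methods guarantee only approximate stationarity [22]. To our knowledge, no global convergence theorem for a Newton line search applied to (1) with arbitrary coefficients has been published.

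Section 2 introduces the line search, and Section 3 proves convergence. Section 4 gives the dimension-free rate for homogeneous systems. Examples follow in Section 5 and conclusions in Section 6.

## 2 Step Size Control by Complex Line Search

Let $f:\mathbb C^n\to\mathbb C^n$ be holomorphic, and let $N(x)=-f'(x)^{-1}f(x)$ be the Newton step. For the Riccati equation, $f=\mathcal R$ and $n=pq$.

If $u$ is a smooth real function of $t\in\mathbb C$, we write $\mathcal Lu$ for $\partial^2u/\partial t\,\partial\bar t$ at $t=0$. This is one quarter of the Laplacian. For a holomorphic vector function $g$ with $g(0)\ne0$, differentiation gives

$$\mathcal L\log\|g(t)\|^2=\frac{\|g(0)\|^2\|g'(0)\|^2-|g(0)^*g'(0)|^2}{\|g(0)\|^4}\ge0. \tag{2}$$

We need two special cases. For $g(t)=f(x+tN(x))$ we have $g'(0)=-g(0)$, so

$$\mathcal L\log\|f(x+tN(x))\|=0\qquad\text{if } f(x)\ne0. \tag{3}$$

For $g(t)=(1,\,x+tv)$, the Cauchy–Schwarz inequality gives

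$$\mathcal L\log\left(1+\|x+tv\|^2\right)\ge\frac{\|v\|^2}{(1+\|x\|^2)^2}. \tag{4}$$

**Definition 1** A continuous function $w:\mathbb C^n\to[0,\infty)$ is an *admissible weight* for $f$, with exponent $k>0$, if it has the following properties.

* (W1) $f'(x)$ is nonsingular wherever $w(x)>0$.
* (W2) On the set $\{w>0\}$, the function $w$ is smooth and $\mathcal L\log w(x+tv)>0$ for all $v\ne0$.
* (W3) There is a constant $C$ such that $(1+\|x\|^2)^{1/2}\,w(x)\le C(1+\|f(x)\|)^k$ for all $x$.

The associated *merit function* is

$$\varphi(x)=\frac{\|f(x)\|}{w(x)^{1/(2k)}}. \tag{5}$$

We set $\varphi(x)=0$ if $f(x)=0$, and $\varphi(x)=\infty$ if $w(x)=0$ and $f(x)\neq 0$. Then $\varphi$ is lower semicontinuous.

**Remark 2** For real symmetric $X$ and semidefinite $G$, controllability implies that bounded residuals give bounded iterates [1, Lemma 13]. This fails for complex $X$. If $\mathcal R(X)=I-X^2$ and $X=s\begin{bmatrix}1&i\\i&-1\end{bmatrix}$, then $\mathcal R(X)=I$ for all $s$. By (W3), a weight must tend to zero along such lines, although (W2) requires its logarithm to be subharmonic where it is finite.

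We now define a weight for (1). Let $\alpha_i$ and $\delta_l$ be the eigenvalues of $A_X$ and $D_X$, and put

$$\Delta(X)=\det\Omega_X=\prod_{i,l}(\alpha_i+\delta_l).$$

If $\Delta(X)\ne0$, there is a unique $Y\in\mathbb C^{q\times p}$ with

$$A_XY+YD_X=G. \tag{6}$$

With $E=[\,I+YX,\ -Y\,]$, we define

$$w(X)=|\Delta(X)|^4\,\det(EE^*)\,(1+\|X\|^2)^{1/2},\qquad k=4pq. \tag{7}$$

If $\Delta(X)=0$, we set $w(X)=0$. In the control setting with a real stabilizing $X$, the matrix $-Y$ is the closed-loop controllability Gramian.

**Algorithm 2 (Complex Line Search)**

1. Choose a starting guess $x_0$ with $w(x_0)>0$.
2. FOR $j=0,1,2,\ldots$
   - 2.1 If $f(x_j)=0$, stop.
   - 2.2 Solve $f'(x_j)N_j=-f(x_j)$.
   - 2.3 Let $r_j$ be the first of $r=1,\frac12,\frac14,\ldots$ for which
     $$m_j(r):=\min_{t^3=r^3}\varphi(x_j+tN_j)\le e^{-r^3}\varphi(x_j).$$
   - 2.4 Choose $t_j\in\mathbb C$ with $|t_j|\le2$ and $\varphi(x_j+t_jN_j)\le m_j(r_j)$.
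   - 2.5 $x_{j+1}\leftarrow x_j+t_jN_j$.

   END FOR

**Remark 3** The *exact* line search, which minimizes $\varphi(x_j+tN_j)$ over the disc $|t|\le2$, satisfies Step 2.4 without carrying out Step 2.3. So does the best of the three trial values found in Step 2.3. The theory covers both choices.

For the Riccati equation, an evaluation of (7) requires the Schur forms of $A_X$ and $D_X$, the solution of (6), and a QR factorization of $E^*$. This takes $O((p+q)^3)$ operations, comparable to one Newton step. The Schur forms at the accepted point can be reused in Step 2.2. The search is thus considerably more expensive than minimizing the quartic polynomial of [1].

## 3 Convergence

We first show that (7) is admissible. The point is that $X$ and its weight can both be recovered from a polynomial in a matrix that depends only on the residual.

**Lemma 4** *The function (7) is an admissible weight for $\mathcal R$ with exponent $4pq$. Moreover, $w(X)>0$ if and only if $\Omega_X$ is nonsingular.*

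*Proof:* Define

$$H_X=H+\begin{bmatrix}0&0\\\mathcal R(X)&0\end{bmatrix},\qquad T=\begin{bmatrix}I&0\\X&I\end{bmatrix}.$$

Multiplying out gives

$$T^{-1}H_XT=\begin{bmatrix}A_X&-G\\0&-D_X\end{bmatrix}. \tag{8}$$

Let $\chi(s)=\det(sI+D_X)=\prod_l(s+\delta_l)$, and let $Z$ consist of the first $q$ rows of $\chi(H_X)$. The entries of $Z$ are polynomials in the entries of $X$.

Suppose $\Delta(X)\ne0$, and put $S=\begin{bmatrix}I&Y\\0&I\end{bmatrix}$. By (6), the matrix in (8) equals $S\operatorname{diag}(A_X,-D_X)S^{-1}$. The first block column of $TS$ is $\begin{bmatrix}I\\X\end{bmatrix}$, and the first block row of $(TS)^{-1}$ is $E$. Since $\chi(-D_X)=0$ by the Cayley–Hamilton theorem,

$$\chi(H_X)=\begin{bmatrix}I\\X\end{bmatrix}Z,\qquad Z=\chi(A_X)E. \tag{9}$$

Also $\det\chi(A_X)=\Delta(X)$. Hence, for all $X$,

$$w(X)=|\Delta(X)|^2\det(ZZ^*)\,(1+\|X\|^2)^{1/2}. \tag{10}$$

In particular, $w$ is continuous. Because $E\begin{bmatrix}I\\X\end{bmatrix}=I$, the matrix $E$ has full row rank. So $w(X)>0$ exactly when $\Delta(X)\ne0$, which gives (W1).

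By the Cauchy–Binet formula, $|\Delta|^2\det(ZZ^*)$ is the squared norm of the polynomial vector formed by $\Delta$ times the maximal minors of $Z$. Thus (W2) follows from (10), (2) and (4).

For (W3) we may assume $\Delta(X)\ne0$. Let $h=\|H_X\|_2\le\|H\|_2+\|\mathcal R(X)\|$. By (8), the numbers $\alpha_i$ and $-\delta_l$ are eigenvalues of $H_X$. Therefore

$$|\Delta(X)|\le(2h)^{pq},\qquad \|\chi(H_X)\|_2\le(2h)^p.$$

By (9), the $q$ nonzero eigenvalues of $\chi(H_X)^*\chi(H_X)$ are those of $(I+X^*X)ZZ^*$. Taking their product, we obtain

$$(1+\|X\|^2)\det(ZZ^*)\le\det(I+X^*X)\det(ZZ^*)\le(2h)^{2pq}.$$

Together with (10), this yields

$$(1+\|X\|^2)^{1/2}\,w(X)\le\bigl(2\|H\|_2+2\|\mathcal R(X)\|\bigr)^{4pq}.\qquad\square$$

In the next three statements, $f$ is any holomorphic map with an admissible weight $w$. From (5) and (W3), wherever $w(x)>0$ we have

$$(1+\|x\|^2)^{1/2}\left(\frac{\|f(x)\|^2}{1+\|f(x)\|}\right)^{k}\le C\,\varphi(x)^{2k}. \tag{11}$$

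The following lemma replaces the boundedness result mentioned in Remark 2.

**Lemma 5** *For all $c,\varepsilon>0$, the set $K=\{x:\varphi(x)\le c,\ \|f(x)\|\ge\varepsilon\}$ is a compact subset of $\{w>0,\ f\ne0\}$.*

*Proof:* The set is defined by $\varepsilon^{2k}\le\|f(x)\|^{2k}\le c^{2k}w(x)$. So it is closed, and $w>0$ on it. Since $s^2/(1+s)$ is increasing for $s\geq 0$, inequality (11) bounds $\|x\|$ on $K$. $\square$

Next we show that the step sizes cannot collapse on such a set.

**Lemma 6** *Let $K$ be a compact subset of $\{w>0,\ f\ne0\}$. There is $r_K\in(0,1]$ such that, for all $x\in K$ and $0<r\le r_K$,*

$$\min_{t^3=r^3}\varphi(x+tN(x))\le e^{-r^3}\varphi(x).$$

*Proof:* By (W1) and (W2), the function $\Phi(x,t)=\log\varphi(x+tN(x))$ is smooth in a neighborhood of $K\times\{0\}$. Taylor's formula gives, uniformly for $x\in K$ and small $t$,

$$\Phi(x,t)=\Phi(x,0)+2\operatorname{Re}\bigl(a(x)t+b(x)t^2\bigr)+c(x)|t|^2+O(|t|^3).$$

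Here $c(x)=\mathcal L\Phi(x,t)$. By (3), (W2) and $N(x)\ne0$,

$$c(x)=-\frac1{2k}\,\mathcal L\log w(x+tN(x))<0.$$

By compactness, $c(x)\le-c_0<0$ on $K$. Over the three solutions of $t^3=r^3$, both $t$ and $t^2$ sum to zero. So the mean of the three values $\Phi(x,t)$ is at most $\Phi(x,0)-c_0r^2+C_0r^3$, with $C_0$ independent of $x$. For all sufficiently small $r$, this is at most $\Phi(x,0)-r^3$. The minimum does not exceed the mean. $\square$

We can now prove convergence, with no assumption on the step sizes.

**Theorem 7** *If $w(x_0)>0$, then Algorithm 2 is well defined. It either stops at a zero of $f$ or produces an infinite sequence with $f(x_j)\to0$. If this sequence has a cluster point $\hat x$ with $w(\hat x)>0$, then it converges quadratically to $\hat x$.*

*Proof:* Suppose $w(x_j)>0$ and $f(x_j)\ne0$. Then $N_j$ exists by (W1), and Step 2.3 terminates by Lemma 6 with $K=\{x_j\}$. Since $\varphi(x_{j+1})<\varphi(x_j)<\infty$, either $f(x_{j+1})=0$ or $w(x_{j+1})>0$. So the algorithm is well defined.

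Assume that it does not stop, and that $\|f(x_j)\|\ge\varepsilon>0$ for infinitely many $j$. These iterates lie in the compact set $K$ of Lemma 5 with $c=\varphi(x_0)$. For each of them $r_j\ge r_K/2$, and so

$$\varphi(x_{j+1})\le\exp(-r_K^3/8)\,\varphi(x_j).$$

All other steps also decrease $\varphi$. Hence $\varphi(x_j)\to0$, and (11) gives $f(x_j)\to0$, a contradiction. This proves that $f(x_j)\to0$.

Let $\hat x$ be a cluster point with $w(\hat x)>0$. Then $f(\hat x)=0$ and $f'(\hat x)$ is nonsingular. On a small ball around $\hat x$, both $\varphi(x)$ and $\|N(x)\|$ lie between positive constant multiples of $\|x-\hat x\|$. Moreover, $\varphi(x+N(x))=O(\|x-\hat x\|^2)$.

If $x_j$ is close enough to $\hat x$, then $x_j+tN_j$ stays in this ball for $|t|\le2$, and $r_j=1$. Consequently $\varphi(x_{j+1})\le\varphi(x_j+N_j)$, which gives $\|x_{j+1}-\hat x\|=O(\|x_j-\hat x\|^2)$. So an iterate sufficiently close to $\hat x$ starts a sequence converging quadratically to $\hat x$. $\square$

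Admissible weights are not special to the Riccati equation. The polynomials $a_i$ in the following proof are those used by Jelonek [11] to describe where a polynomial map fails to be proper.

**Theorem 8** *Let $f:\mathbb C^n\to\mathbb C^n$ be a polynomial map with $\det f'\not\equiv0$, and let $s$ be the degree of $\det f'$.*

*(a) There is an admissible weight that is positive outside an algebraic hypersurface. With this weight, Algorithm 2 drives the residual to zero from every starting point outside the hypersurface.*

*(b) Suppose $1+\|x\|\le C(1+\|f(x)\|)^l$ for all $x$ and some $C,l>0$. Then $w(x)=|\det f'(x)|^2(1+\|x\|^2)$ is admissible with exponent $l(2s+3)$. If $f'(x_0)$ is nonsingular, the iterates are bounded and their cluster points are zeros. If, in addition, $f'$ is nonsingular at every zero, then the algorithm stops at a zero or converges quadratically to one.*

*Proof:* In (b), properties (W1) and (W2) follow from (2) and (4). Property (W3) holds because $(1+\|x\|^2)^{1/2}w(x)=O((1+\|x\|)^{2s+3})$. The remaining claims follow from Theorem 7.

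For (a), the components of $f$ are algebraically independent, since $\det f'\not\equiv0$. Therefore each coordinate $x_i$ is a root of a polynomial whose coefficients are polynomials in $f(x)$. Let $a_i(f(x))\not\equiv0$ be its leading coefficient.

Then $a_i(f(x))\,x_i$ is a root of a monic polynomial whose coefficients are again polynomials in $f(x)$. By Cauchy's bound for the roots, the polynomial $g(x)=\prod_ia_i(f(x))$ satisfies

$$|g(x)|(1+\|x\|)\le C(1+\|f(x)\|)^l$$

for some $C,l>0$. It follows as in (b) that

$$w(x)=|g(x)|^{2s+3}\,|\det f'(x)|^2\,(1+\|x\|^2)$$

is admissible. Now apply Theorem 7. $\square$

The weight in (a) requires elimination and is generally expensive to find. Formula (7) avoids this for the Riccati equation. We collect the results for that equation in one statement. In the symmetric case, a $q$-dimensional subspace is called *Lagrangian* if the bilinear form $u^TJv$, with $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$, vanishes on it.

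**Theorem 9** *Let $A,D,F,G$ be arbitrary and let $\Omega_{X_0}$ be nonsingular. Apply Algorithm 2 to (1) with the weight (7). Either it stops at a solution, or all $\Omega_{X_j}$ are nonsingular and*

$$\lim_{j\to\infty}\mathcal R(X_j)=0.$$

*In the latter case the following statements hold.*

*(a) Every cluster point of the graphs of the $X_j$ is an invariant subspace of $H$.*

*(b) If every $q$-dimensional invariant subspace of $H$ is a graph, then the $X_j$ are bounded and their cluster points solve (1).*

*(c) If $H$ has distinct eigenvalues, then either $\|X_j\|\to\infty$ or $X_j$ converges quadratically to a solution.*

*(d) In the symmetric case with $X_0=X_0^T$, all iterates are symmetric, and the hypothesis of (b) is needed only for Lagrangian subspaces.*

*The hypotheses of (b) and (c) hold for almost all real or complex coefficients, and then the iterates converge quadratically to a solution. The same is true within the symmetric case, with (b) modified as in (d).*

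*Proof:* The first assertion follows from Lemma 4 and Theorem 7.

By (8), the graph of $X_j$ is invariant under $H_{X_j}$, and $H_{X_j}\to H$. The orthogonal projectors $P_j$ onto the graphs satisfy $(I-P_j)H_{X_j}P_j=0$. Passing to the limit along a subsequence gives (a).

The map from $X$ to its graph is a homeomorphism onto an open subset of the compact Grassmannian. So the graphs of an unbounded sequence have a cluster point that is not a graph. Together with (a), this proves (b).

For (c), suppose that $\|X_j\|$ does not tend to infinity. Then there is a cluster point $\hat X$, and it solves (1). By (8), the eigenvalues of $A_{\hat X}$ and $-D_{\hat X}$ together are those of $H$. They are distinct, so $\Delta(\hat X)\ne0$, and Theorem 7 applies.

In (d), if $X=X^T$, then $\mathcal R(X)$ is symmetric and $\Omega_X(N)^T=\Omega_X(N^T)$. The Newton step is unique, hence symmetric. Graphs of symmetric matrices, and their limits, are Lagrangian.

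It remains to prove the last assertion. The Grassmannian has dimension $pq$, and the subspaces that are not graphs form a hypersurface in it. Invariance of a given subspace imposes $pq$ independent linear conditions on $H$. Hence the matrices $H$ having an invariant subspace in this hypersurface lie in a proper algebraic subset. So do the matrices with a multiple eigenvalue.

In the symmetric case, $JH$ is an arbitrary symmetric matrix, and a Lagrangian subspace is invariant exactly when the form $u^TJHv$ vanishes on it. The same count applies to the Lagrangian Grassmannian, with $q(q+1)/2$ in place of $pq$. Again some such $H$ has distinct eigenvalues. Finally, a proper algebraic subset has measure zero among complex coefficients and also among real ones. $\square$

**Remark 10** The condition on $X_0$ is $\Delta(X_0)\ne0$, where $\Delta$ is a polynomial. If it holds for one starting guess, it holds for almost all. The limit in Theorem 9 may be complex even for real data, and it need not be stabilizing. We also prove no bound on the number of steps before quadratic convergence begins.

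## 4 A Dimension-Free Rate for Homogeneous Systems

For homogeneous systems, the normalization of the unknown vector supplies a weight, and the argument becomes quantitative. Singular Jacobians no longer need to be avoided.

Let $f:\mathbb C^{n+1}\to\mathbb C^n$ have homogeneous polynomial components with degrees between $d_-\ge1$ and $d_+$. Define

$$\rho(x)=\bigl\|f(x/\|x\|)\bigr\|,\qquad M=\max_{\|x\|=1}\|f(x)\|.$$

We call $\rho/M$ the *relative residual*. Let $\|x\|=1$ and $f(x)\ne0$. The linear map $(v,\sigma)\mapsto f'(x)v+\sigma f(x)$ from $x^\perp\times\mathbb C$ to $\mathbb C^n$ has a nonzero null vector, and its component $v$ is nonzero. After scaling, we obtain

$$f'(x)v=-\sigma f(x),\qquad v\perp x,\qquad\|v\|=1,\qquad\sigma\ge0. \tag{12}$$

If $f'(x)$ is nonsingular on $x^\perp$, then $\sigma>0$ and $v/\sigma$ is the projective Newton step [20].

**Algorithm 3 (Exact Complex Line Search for homogeneous systems)**

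1. Choose any unit vector $x_0$.
2. FOR $j=0,1,2,\ldots$
   - 2.1 If $f(x_j)=0$, stop.
   - 2.2 Find any $v_j,\sigma_j$ satisfying (12) at $x_j$.
   - 2.3 Find $z_j\in\mathbb C$ minimizing $\rho(x_j+zv_j)$ subject to $|z|\le1$ and $|1-\sigma_jz|\le1$.
   - 2.4 $x_{j+1}\leftarrow(x_j+z_jv_j)/\|x_j+z_jv_j\|$.

   END FOR

In terms of the step size $t=\sigma z$, the second constraint describes the disc whose diameter is the interval $[0,2]$ of [1]. The next lemma shows that two trial points on each circle suffice.

**Lemma 11** *Let $a,b\in\mathbb C^n$, $\sigma\ge0$, $r>0$ and $\sigma r<1$. There is $z$ with $|z|=r$ and $|1-\sigma z|\le1$ such that*

$$\|(1-\sigma z)a+z^2b\|^2\le\|a\|^2+r^4\|b\|^2.$$

*Proof:* If $\operatorname{Re}a^*b\le0$, take $z=r$. Otherwise take $z=re^{i\theta}$ with $2\cos\theta=\sigma r$. Then $1-\sigma z=-e^{2i\theta}$, so the left-hand side equals $\|a-r^2b\|^2$. In both cases the cross term is nonpositive. $\square$

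**Lemma 12** *Each step of Algorithm 3 that does not end at a zero satisfies*

$$\frac1{\rho(x_{j+1})^2}\ge\frac1{\rho(x_j)^2}+\frac{\gamma}{M^2},$$

*where $\gamma=(d_-/d_+)^3/64$. If all degrees equal two, the inequality holds with $\gamma=1$.*

*Proof:* We treat the quadratic case here and leave the general estimate to Appendix A. Drop the index $j$, and write $\rho=\rho(x_j)$ and $\rho_+=\rho(x_{j+1})$. By (12),

$$\rho(x+zv)=\frac{\|(1-\sigma z)f(x)+z^2f(v)\|}{1+|z|^2},\qquad\|f(v)\|\le M.$$

Let $r=\rho/M\le1$. If $\sigma r<1$, Lemma 11 gives

$$\rho_+^2\le\frac{\rho^2+r^4M^2}{(1+r^2)^2}=\frac{\rho^2}{1+r^2}.$$

If $\sigma r\ge1$, the full Newton step $z=1/\sigma\le r$ gives

$$\rho_+\le\frac{Mr^2}{1+r^2}\le\frac{\rho}{\sqrt{1+r^2}}.$$

In both cases $\rho_+^{-2}\ge\rho^{-2}+M^{-2}$. $\square$

**Theorem 13** *For every $f$ as above and every starting point, Algorithm 3 either stops at a zero or satisfies*

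$$\rho(x_j)\le8\left(\frac{d_+}{d_-}\right)^{3/2}\frac{M}{\sqrt j}\qquad(j\ge1).$$

*For quadratic systems, $\rho(x_j)\le M/\sqrt{j+1}$. If $f'(x)$ is nonsingular on $x^\perp$ at every unit zero $x$, then the iterates converge to a zero and $\rho(x_{j+1})=O(\rho(x_j)^2)$.*

*Proof:* Summing the inequalities of Lemma 12 and using $\rho(x_0)\le M$ gives both bounds.

Under the last hypothesis, compactness provides $s>0$ such that the smallest singular value of $f'(x)$ on $x^\perp$ is at least $s$ whenever $\rho(x)$ is small. By (12), $1/\sigma_j\le\rho(x_j)/s$ for large $j$. The point $z=1/\sigma_j$ is then feasible and cancels the constant and linear terms of $f(x_j+zv_j)$. Hence $\rho(x_{j+1})=O(\rho(x_j)^2)$. Finally, $|z_j|\le2/\sigma_j$ is summable, so the iterates converge. $\square$

This is a worst-case bound on the residual. The average and smoothed analyses of homotopy methods [5, 14] have a stronger output, namely a point from which Newton's method converges quadratically at once, and their step counts grow with the dimension. Descent along directions of negative curvature has been analyzed for random underdetermined real systems in [15].

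For a quadratic system, $f'$ is linear and $f(x)=\frac12f'(x)x$. Evaluations of $f'$ at $x_0,v_0,\ldots,v_{j-2}$ therefore suffice to compute $x_{j-1}$. So Algorithm 3 attains relative residual $1/\sqrt j$ with $j$ evaluations. The following resisting-oracle argument, in the style of [17], shows that at most one of them can be saved.

**Theorem 14** *Let $n\ge j+1$. Consider a deterministic method that evaluates $f$ and $f'$ at $j$ adaptively chosen points and returns a unit vector $y$. There is a homogeneous quadratic system $f:\mathbb C^{n+1}\to\mathbb C^n$ with $M=1$ for which $\rho(y)\ge1/\sqrt{j+1}$.*

*Proof:* We take $f_l(x)=(a_l^*x)^2$ with orthonormal vectors $a_1,\ldots,a_n$, so that $M=1$. When the method chooses its $i$-th point, we choose $a_i$ so that this point lies in $\operatorname{span}(a_1,\ldots,a_i)$. For $l>i$, both $f_l$ and its derivative vanish there. Thus the answer does not depend on the vectors still to be chosen.

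Choose $a_{j+1}$ so that $y\in\operatorname{span}(a_1,\ldots,a_{j+1})$, and complete the family arbitrarily. Then $\sum_{l\le j+1}|a_l^*y|^2=1$, and the Cauchy–Schwarz inequality gives

$$\rho(y)^2=\sum_{l\le j+1}|a_l^*y|^4\ge\frac1{j+1}.\qquad\square$$

## 5 Examples

The following examples are worked out exactly.

**Example 1, continued** From $X_0=X(1)$, the Newton line is $X(1-3t/2)$. The residual vanishes at $t=\frac23(1\pm i\sqrt2)$, and these values lie in the disc $|t|\le2$. So the exact complex line search finds one of the solutions $X(\pm i\sqrt2)$ in one step. Neither is stabilizing.

**Example 2** Some hypothesis is needed in Theorem 9(b). Let $\mathcal R(X)=\begin{bmatrix}0&1\\0&0\end{bmatrix}-X^2$ and $X_0=I$. This equation has no solution. By Theorem 9 the residuals tend to zero, so $\|X_j\|\to\infty$. The graphs still approach the set of invariant subspaces of $H$.

**Example 3** The Weierstrass (Durand–Kerner) method for a monic polynomial $P$ of degree $n$ is Newton's method applied to the coefficient vector $f(x)$ of $\prod_i(s-x_i)-P(s)$. Reinke, Schleicher and Stoll [19] proved that it has attracting cycles for an open set of polynomials of every degree $n\ge3$.

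Here $\det f'$ is the Vandermonde determinant up to sign. Cauchy's bound gives $|x_i|\le C_P+\|f(x)\|$, with $C_P$ depending only on $P$. So Theorem 8(b) applies with

$$w(x)=(1+\|x\|^2)\prod_{i<l}|x_i-x_l|^2,\qquad k=n(n-1)+3.$$

With this line search, the approximations converge as an unordered tuple to the roots of $P$, for every $P$ and every starting vector with distinct entries. Convergence is quadratic if the roots are simple.

**Example 4** The quadratic bound of Theorem 13 is attained. Let $f(\xi)=(\xi_1^2,\ldots,\xi_n^2)$ on $\mathbb C^{n+1}$, and let $x_0=e_1$. Suppose $j\le n-2$ and $x_j$ has $j+1$ leading entries of equal modulus, followed by zeros. Then $v_j=e_{j+2}$ and $\sigma_j=0$ satisfy (12), and

$$\rho(x_j+zv_j)^2=\frac{(j+1)^{-1}+|z|^4}{(1+|z|^2)^2}.$$

The minimum occurs at $|z|^2=1/(j+1)$, so $x_{j+1}$ has the same form. Hence $\rho(x_j)=1/\sqrt{j+1}$ for $j\le n-1$.

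## 6 Conclusions

With complex step sizes and a weighted residual, Newton's method drives the residual of any algebraic Riccati equation to zero from any starting guess with nonsingular derivative. Definiteness, controllability and stabilizing guesses play no role. For almost all coefficients, the iterates converge quadratically to a solution. The same principle applies to polynomial systems, and for homogeneous quadratic systems it gives the optimal dimension-free rate among deterministic methods using values and Jacobians.

All results assume exact arithmetic, and we have not tested the methods numerically. When $G$ is semidefinite and a stabilizing guess is available, the real line search of [1] is cheaper and aims at the stabilizing solution. We do not know a useful bound on the number of steps of Algorithm 2 with the weight (7), nor a way to steer it to a prescribed solution.

## A Proof of Lemma 12 for General Degrees

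Scale $f$ so that $M=1$, and put $\lambda=d_-/d_+$. As before, drop the index $j$ and write $\rho,\rho_+$ for the old and new residuals. Let

$$g(z)=f(x+zv)=\sum_lc_lz^l.$$

By (12), $\|c_0\|=\rho\le1$ and $c_1=-\sigma c_0$. Since $\|x+zv\|^2=1+|z|^2$, homogeneity gives

$$\|g(z)\|\le(1+|z|^2)^{d_+/2},\qquad\rho(x+zv)\le\|g(z)\|\,(1+|z|^2)^{-d_-/2}.$$

On the circle of radius $r_0=\sqrt{2/d_+}$ we therefore have $\|g\|\le e$. Cauchy's estimate yields $\|c_l\|\le e\,r_0^{-l}$. Set

$$u=\frac{\lambda\rho}{8}\le\frac18,\qquad r=ur_0<1,\qquad y=\lambda u^2=\frac{\lambda^3\rho^2}{64}\le\frac1{64}.$$

It suffices to show that $\rho_+^2\le\rho^2/(1+y)$.

If $\sigma r\ge1$, take $z=1/\sigma\le r$. Then

$$\rho_+\le\sum_{l\ge2}\|c_l\|r^l\le\frac{eu^2}{1-u}\le\frac{\rho}{20},$$

which is more than enough.

If $\sigma r<1$, take the point $z$ given by Lemma 11 for $a=c_0$ and $b=c_2$. Then

$$\|g(z)\|\le\sqrt{\rho^2+e^2u^4}+\frac{eu^3}{1-u}\le\rho\left(1+\frac{e^2}{128}\,y+\frac e7\,y\right)\le\rho\,(1+0.45\,y).$$

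Moreover, $(1+r^2)^{d_-}\ge1+d_-r^2=1+2y$. For $0\le y\le1/64$ we have $(1+0.45y)^2(1+y)\le1+2y$. Hence

$$\rho_+^2\le\rho^2\,\frac{(1+0.45y)^2}{1+2y}\le\frac{\rho^2}{1+y}.\qquad\square$$
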